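# Short convergence proofs for the Landweber and the Gauss–Newton iteration in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaltenbacher, Schöpfer and Schuster showed that two iterations, stopped by the discrepancy principle, regularize nonlinear ill-posed equations under a tangential cone condition when the preimage space is uniformly convex and uniformly smooth. We give short, self-contained proofs for both, with their restrictions on the constants.

For the Landweber method, a single estimate of one step yields both monotonicity and the Cauchy property. As in the original, the dual of the preimage space is $q$-smooth, the operator and its derivative are continuous, and for noisy data the image space is uniformly smooth.

For the iteratively regularized Gauss–Newton method, the regularization parameter is obtained from the Lagrange multiplier of a projection. This works if the domain is closed and convex, or contains the ball in which the cone condition is imposed. We show by example that the original existence assertion fails for general closed domains, and that the original identification of the Landweber limit needs a correction.

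## 1 Introduction

Let $F:\mathcal D(F)\subseteq X\to Y$ be a nonlinear operator between real Banach spaces. We wish to solve

$$F(x)=y \tag{1}$$

from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta . \tag{2}$$

The main result of Kaltenbacher, Schöpfer and Schuster [9] is that a Landweber type iteration (their Theorems 1 and 2) and the iteratively regularized Gauss–Newton method, or IRGNM (their Theorem 3), are regularization methods for (1). We reprove all three theorems, under the same numbers and without using any result of [9]. References to [9] are to the preprint.

The convergence theory of the nonlinear Landweber method goes back to Hanke, Neubauer and Scherzer [5]. Schöpfer, Louis and Schuster [11] treated linear equations in Banach spaces, [9] combined the two arguments, and Jin and Wang [6] admitted general uniformly convex penalties. These proofs first show that the distance to a solution $x^\dagger$ decreases. They then need a second estimate, for pairings of the form $\langle J_p(x_n)-J_p(x_l),x_n-x^\dagger\rangle$. The Banach space proofs carry this out along a specially chosen subsequence, which requires prior information on the decay of the residuals, and afterwards return to the full sequence.

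We drop this second stage. The formula that gives monotonicity also bounds the change, in one step, of the distance to *any* point with a smaller residual. Taking an iterate as that point and telescoping shows at once that the whole sequence is Cauchy. Decay of the residuals and termination for noisy data then follow, and no uniform bound on $F'$ is needed. The use of the iterate with the smallest residual is due to [5]. A one-sided inequality for points with smaller residual is a hypothesis in Kindermann's Hilbert space analysis [10], where it is combined with a balancing condition.

The IRGNM is due to Bakushinskii [1], and the parameter rule of [9] follows Hanke [4]. Much of the proof in [9] is spent on showing that this rule can be met. It establishes monotonicity and continuity of Tikhonov minimizers in the parameter, examines both ends of the parameter range, and applies the intermediate value theorem. We replace all of this by one supporting line of a convex function of a real variable. The link between the discrepancy principle and Lagrange multipliers is classical; see Bonnefond and Maréchal [2] for a Hilbert space account. A Newton step with a constraint on the linearized residual appears as a method of its own in the journal version of [8]. Under the domain condition (C) of Section 4 we also obtain more than [9]: the whole family converges to the solution nearest to the initial guess, without assuming weak closedness of $F$ or uniqueness of the solution.

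Two assertions of [9] are false as printed, and we prove them in corrected form.

- Weak closedness of $\mathcal D(F)$ does not guarantee that the IRGNM parameter exists. The uniqueness claim in Lemma 1 of [9] tacitly uses convexity of the domain. We prove existence under (C), which includes all closed convex domains. We prove the convergence assertion for arbitrary domains whenever the iterates exist.
- The range condition that identifies the Landweber limit must be imposed on the adjoints. The limit is then the solution nearest to the initial guess in the Bregman distance.

We also state explicitly that the initial guess lies in the set where the cone condition holds, as the proofs in [9] require.

Section 2 fixes the methods and the hypotheses. Sections 3 and 4 contain the proofs for the two methods, and Section 5 gives the counterexamples.

## 2 Mathematical setup

Throughout, $X$ is uniformly convex and uniformly smooth, $p,r\in(1,\infty)$, and $1/p+1/q=1$. The space $Y$ is arbitrary unless stated otherwise.

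### 2.1 Iterative methods

Both methods start at $x_0^\delta=x_0$. With bounded linear operators $F'(x):X\to Y$ as in subsection 2.3, put

$$T_k=F'(x_k^\delta),\qquad R_k=F(x_k^\delta)-y^\delta,\qquad \ell_k(x)=\|R_k+T_k(x-x_k^\delta)\| .$$

For a fixed $C_{dp}>0$ the stopping index is

$$k_*(\delta)=\min\{k\ge0:\ \|R_k\|\le C_{dp}\delta\},\qquad \min\emptyset=\infty . \tag{3}$$

The *Landweber type iteration* is

$$J_p(x_{k+1}^\delta)=J_p(x_k^\delta)-s_k,\qquad s_k=\mu_kT_k^*j_r(R_k), \tag{4}$$

with the step size of [9],

$$\mu_k=\kappa^{p-1}\frac{\|R_k\|^{p-r}}{M_k^p},\qquad M_k=\max\{1,\|T_k\|\},\qquad \kappa=\frac{1-c_1}{C_q}. \tag{5}$$

The duality mappings $J_p,j_r$ and the constants $C_q,c_1$ are introduced below. Exact data correspond to $\delta=0$. In that case we write $x_k$ for the iterates, and the sequence stays constant once $R_k=0$.

The *IRGNM* depends on numbers $0<\underline\theta<\overline\theta<1$. If $\ell_k(x_0)<\overline\theta\|R_k\|$, it sets $x_{k+1}^\delta=x_0$. Otherwise it selects $\alpha_k>0$ and

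$$x_{k+1}^\delta\in\operatorname*{argmin}_{x\in\mathcal D(F)}\ \ell_k(x)^r+\alpha_k\|x-x_0\|^p \tag{6}$$

such that

$$\underline\theta\,\|R_k\|\le\ell_k(x_{k+1}^\delta)\le\overline\theta\,\|R_k\| . \tag{7}$$

### 2.2 Duality mappings and Bregman distances

The duality mapping $J_p:X\to X^*$ is determined by $\langle J_p(x),x\rangle=\|x\|^p$ and $\|J_p(x)\|=\|x\|^{p-1}$. Likewise, $j_r:Y\to Y^*$ is a map with $\langle j_r(v),v\rangle=\|v\|^r$ and $\|j_r(v)\|=\|v\|^{r-1}$. We use the following textbook facts, see [3].

- **(F1)** $X$ and $X^*$ are reflexive and uniformly convex. The map $J_p$ is a homeomorphism whose inverse is the duality mapping $J_q^*$ of $X^*$.
- **(F2)** In a uniformly convex Banach space, each nonempty closed convex set has exactly one point nearest to a given point. Moreover, $w_n\rightharpoonup w$ and $\|w_n\|\le\|w\|$ imply $w_n\to w$.
- **(F3)** If $Y$ is uniformly smooth, then $j_r$ is continuous.

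The Bregman distance

$$\Delta_p(x,z)=\tfrac1q\|J_p(x)\|^q-\langle J_p(x),z\rangle+\tfrac1p\|z\|^p$$

is continuous, is nonnegative by Young's inequality, and vanishes for $x=z$. If $J_p(x')=J_p(x)-s$, then

$$\Delta_p(x,z)-\Delta_p(x',z)=\langle s,x-z\rangle-\Delta_p(x',x), \tag{8}$$

because both sides are affine in $z$, have the same linear part, and agree at $z=x$.

In Section 3 we assume that $X^*$ is $q$-smooth. As in [9] (see [12]), this means that for some $C_q>0$

$$\|\xi-s\|^q\le\|\xi\|^q-q\langle s,J_q^*(\xi)\rangle+C_q\|s\|^q\qquad(\xi,s\in X^*).$$

With $\xi=J_p(x)$ and $x'$ as in (8), this inequality reads

$$\Delta_p(x',x)\le\frac{C_q}{q}\|s\|^q . \tag{9}$$

By (8) and (9), $\Delta_p(x,z)\ge\langle s,x-z\rangle-\frac{C_q}{q}\|s\|^q$ for every $s\in X^*$. Maximizing over $s$ gives the familiar bound

$$\Delta_p(x,z)\ge\frac{\|x-z\|^p}{p\,C_q^{p-1}} . \tag{10}$$

### 2.3 Assumptions on the forward operator

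Let $x^\dagger$ be a solution of (1), let $0<\rho\le\infty$, and put

$$\mathcal B=\begin{cases}\{x\in X:\Delta_p(x,x^\dagger)\le\rho\}&\text{for the Landweber method},\\ \mathcal D(F)\cap\mathcal B_\rho(x_0)&\text{for the IRGNM},\end{cases}$$

where $\mathcal B_\rho(x_0)$ is the closed norm ball.

Our **standing assumption** is that $x_0,x^\dagger\in\mathcal B\subseteq\mathcal D(F)$, and that there are bounded linear operators $F'(x)$ and a constant $0<c_{tc}<1$ satisfying the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le c_{tc}\|F(z)-F(x)\|\qquad(x,z\in\mathcal B). \tag{11}$$

We write

$$S=\{z\in\mathcal B:F(z)=y\},\qquad c_1=c_{tc}+\frac{1+c_{tc}}{C_{dp}} .$$

Let $x_k^\delta,z\in\mathcal B$. The vector $R_k+T_k(z-x_k^\delta)$ differs from $F(z)-y^\delta$ by the remainder in (11), so

$$\ell_k(z)\le c_{tc}\|R_k\|+(1+c_{tc})\|F(z)-y^\delta\| . \tag{12}$$

In particular, by (2) and (3),

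$$\ell_k(z)<c_1\|R_k\|\qquad(z\in S,\ k<k_*(\delta)). \tag{13}$$

Condition (11) at $x=x^\dagger$ gives, for $z\in\mathcal B$,

$$(1-c_{tc})\|F(z)-y\|\le\|F'(x^\dagger)(z-x^\dagger)\|\le(1+c_{tc})\|F(z)-y\| . \tag{14}$$

Hence $S=\mathcal B\cap\big(x^\dagger+\mathcal N(F'(x^\dagger))\big)$, as in [7, Proposition 2.1].

## 3 Convergence of the Landweber type iteration

For $k<k_*(\delta)$ put

$$a_k=\mu_k\|R_k\|^r=\kappa^{p-1}\Big(\frac{\|R_k\|}{M_k}\Big)^p,\qquad G_k(z)=\Delta_p(x_k^\delta,z)-\Delta_p(x_{k+1}^\delta,z).$$

Thus $G_k(z)$ is the progress of step $k$ towards $z$. Estimate (15) below is the monotonicity inequality of [9, 11]. Its companion (16) comes from the same formula and replaces the rest of the usual argument.

**Proposition 1.** *Let $X^*$ be $q$-smooth, $c_1<1$ and $\delta\ge0$. Then the iterates (4), (5) remain in $\mathcal B$ up to the stopping index, and for $k<k_*(\delta)$*

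$$G_k(z)\ge\frac{1-c_1}{p}\,a_k\qquad\text{if } z\in S, \tag{15}$$

$$|G_k(z)|\le4a_k\qquad\text{if } z\in\mathcal B\text{ and }\|F(z)-y^\delta\|\le\|R_k\| . \tag{16}$$

*Proof.* Suppose that $x_k^\delta\in\mathcal B$, and let $e_k=\Delta_p(x_{k+1}^\delta,x_k^\delta)$. By (5) we have $\|s_k\|\le(\kappa\|R_k\|/M_k)^{p-1}$, that is, $\|s_k\|^q\le\kappa a_k$. So (9) yields

$$0\le e_k\le\frac{1-c_1}{q}\,a_k .$$

By (8),

$$G_k(z)=a_k-e_k-\mu_k\big\langle j_r(R_k),\,R_k+T_k(z-x_k^\delta)\big\rangle ,$$

and the last term has modulus at most $a_k\,\ell_k(z)/\|R_k\|$. For $z\in S$ this is at most $c_1a_k$ by (13), which proves (15). For $z$ as in (16) it is at most $3a_k$ by (12), which proves (16). Finally, (15) with $z=x^\dagger$ shows that $x_{k+1}^\delta\in\mathcal B$, so induction applies. □

**Theorem 1.** *Let $X^*$ be $q$-smooth, let $c_1<1$, and let $F$ and $F'$ be continuous on $\mathcal B$. Then $k_*(\delta)<\infty$ for every $\delta>0$, and for exact data the iterates $x_k$ converge strongly to some $\bar x\in S$. If in addition*

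$$\overline{\mathcal R(F'(x)^*)}\subseteq\overline{\mathcal R(F'(x^\dagger)^*)}\qquad(x\in\mathcal B), \tag{17}$$

*then $\bar x$ is the unique minimizer of $\Delta_p(x_0,\cdot)$ on $S$. In particular, $\bar x=x^\dagger$ if $x^\dagger$ is that minimizer.*

*Proof.* If $k_*(0)<\infty$, the exact iterates are eventually constant and equal to a solution. So let $\delta\ge0$ and suppose that $k_*(\delta)=\infty$. Summing (15) with $z=x^\dagger$ gives $\sum_ka_k<\infty$.

Given $l<m$, choose $n\in\{l,\dots,m\}$ with the smallest $\|R_n\|$. Then (16) applies to $z=x_n^\delta$ for all $k$ between $l$ and $m$. Telescoping gives

$$\Delta_p(x_l^\delta,x_n^\delta)+\Delta_p(x_m^\delta,x_n^\delta)=\sum_{k=l}^{n-1}G_k(x_n^\delta)-\sum_{k=n}^{m-1}G_k(x_n^\delta)\le4\sum_{k\ge l}a_k .$$

By (10) and the triangle inequality, $(x_k^\delta)$ is a Cauchy sequence. Its limit $\bar x$ lies in the closed set $\mathcal B$. By continuity of $F'$ the numbers $M_k$ are bounded, so $a_k\to0$ implies $R_k\to0$. For $\delta>0$ this contradicts $k_*(\delta)=\infty$. For $\delta=0$ it shows that $F(\bar x)=y$.

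Now assume (17) and let $z\in S$. By (14) and (17), $z-\bar x\in\mathcal N(F'(x^\dagger))\subseteq\mathcal N(T_k)$ for all $k$. Hence every $s_k$ annihilates $z-\bar x$, and so does their sum $J_p(x_0)-J_p(\bar x)$. By (8), the function $\Delta_p(x_0,\cdot)-\Delta_p(\bar x,\cdot)$ therefore has the same value at $z$ and at $\bar x$:

$$\Delta_p(x_0,z)=\Delta_p(x_0,\bar x)+\Delta_p(\bar x,z).$$

Together with (10), this proves the last assertion. □

This description of the limit is known from [6, Lemma 3.7]. If $x_0=0$, or if $X$ is a Hilbert space and $p=2$, it says that $\bar x$ is the $x_0$-minimum-norm solution in $\mathcal B$.

For noisy data we use the stability argument of [5]. It can be arranged so that bounded and unbounded stopping indices need no separate treatment.

**Theorem 2.** *Let $X^*$ be $q$-smooth, let $c_1<1$, let $F$ and $F'$ be continuous on $\mathcal B$, and let $Y$ be uniformly smooth. Then $x_{k_*(\delta)}^\delta$ converges strongly, as $\delta\to0$, to the solution $\bar x$ of Theorem 1.*

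*Proof.* We claim that for each integer $m\le k_*(0)$ we have $k_*(\delta)\ge m$ for small $\delta$, and $x_m^\delta\to x_m$ as $\delta\to0$. This is clear for $m=0$.

Suppose it holds for some $m<k_*(0)$. Then $\|F(x_m^\delta)-y^\delta\|\to\|F(x_m)-y\|>0$, so $k_*(\delta)>m$ for small $\delta$. By (F1) and (F3), the step (4), (5) depends continuously on the iterate and the data wherever the residual is nonzero. Hence $x_{m+1}^\delta\to x_{m+1}$, and the claim follows.

Now (15) with $z=\bar x$ gives

$$\limsup_{\delta\to0}\Delta_p(x_{k_*(\delta)}^\delta,\bar x)\le\lim_{\delta\to0}\Delta_p(x_m^\delta,\bar x)=\Delta_p(x_m,\bar x).$$

The infimum of the right-hand side over $m\le k_*(0)$ is zero by Theorem 1, and (10) completes the proof. □

## 4 Convergence of the IRGNM

Instead of varying $\alpha$ until (7) holds, we construct the next iterate as a projection and read off $\alpha$ afterwards. The tool is the Lagrange multiplier rule for a single convex constraint, which we prove in the form needed.

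**Lemma 1.** *Let $K\subseteq X$ be closed and convex with $x_0\in K$. Let $h:X\to\mathbb R$ be convex and continuous, with $h(z)<0<h(x_0)$ for some $z\in K$. Let $u$ be the point of $\{x\in K:h(x)\le0\}$ nearest to $x_0$. Then $h(u)=0$, and for some $\alpha>0$ the point $u$ minimizes $h(x)+\alpha\|x-x_0\|^p$ over $K$.*

*Proof.* The point $u$ exists by (F2), and $u\ne x_0$. The function

$$\varphi(t)=\inf\{\|x-x_0\|^p:\ x\in K,\ h(x)\le t\}\in[0,\infty]$$

is convex, and it is finite for $t\ge h(z)$. It therefore has a supporting line $\varphi(0)-\lambda t$ at $t=0$. Thus, for all $x\in K$,

$$\|x-x_0\|^p\ge\varphi(h(x))\ge\|u-x_0\|^p-\lambda h(x).$$

The choice $x=x_0$ gives $\lambda>0$. The choice $x=u$ then gives $h(u)\ge0$, so $h(u)=0$. The displayed inequality is now the assertion, with $\alpha=1/\lambda$. □

We distinguish two hypotheses.

- **(C)** $\mathcal D(F)$ is closed and convex, or $\mathcal B_\rho(x_0)\subseteq\mathcal D(F)$.
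- **(W)** For one of the two maps $\Phi(x)=x-x_0$ and $\Phi(x)=J_p(x-x_0)$, the following holds: if $u_n\in\mathcal D(F)$, $\Phi(u_n)\rightharpoonup\Phi(x)$ and $F(u_n)\to f$, then $x\in\mathcal D(F)$ and $F(x)=f$.

The two versions of (W) are conditions (11) and (12) of [9].

Theorem 3 of [9] further assumes either that $\mathcal D(F)$ is weakly closed, or that $Y$ is reflexive and the operators $F'(x)$ are weakly closed. The second alternative is applied there to the restrictions of these operators to $\mathcal D(F)$. Since bounded linear operators are weakly continuous, it too makes $\mathcal D(F)$ closed. For a convex domain, either alternative thus implies (C). The restrictions on the constants in [9] are equivalent to (18) below.

**Theorem 3.** *Assume that*

$$c_1\le\underline\theta<\overline\theta<1-2c_{tc}. \tag{18}$$

*(i) Let (C) hold. Then every step of the IRGNM with $k<k_*(\delta)$ can be carried out, and $S$ has exactly one point nearest to $x_0$. For any choice of steps obeying (6) and (7), $k_*(\delta)$ is finite for $\delta>0$, and $x_{k_*(\delta)}^\delta$ converges strongly to that point as $\delta\to0$.*

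*(ii) Let $\mathcal D(F)$ be arbitrary, let (W) hold, and suppose that the steps with $k<k_*(\delta)$ can be carried out. Then $k_*(\delta)$ is finite for $\delta>0$. For every positive null sequence $(\delta_n)$, the sequence $\Phi(x_{k_*(\delta_n)}^{\delta_n})$ has a weakly convergent subsequence. Along each such subsequence, $x_{k_*(\delta_n)}^{\delta_n}$ converges strongly to a point of $S$ nearest to $x_0$. If there is only one such point, in particular if (1) has only one solution, then $x_{k_*(\delta)}^\delta$ converges strongly to it as $\delta\to0$.*

*Proof.* Put $d=\operatorname{dist}(x_0,S)\le\rho$. Under (C), let $K=\mathcal D(F)$ in the first alternative and $K=X$ in the second. Then $K$ is closed and convex, $\mathcal D(F)\subseteq K$, and $\mathcal B=K\cap\mathcal B_\rho(x_0)$.

*Existence of the step under (C).* Let $k<k_*(\delta)$ and $x_k^\delta\in\mathcal B$. Only the case $\ell_k(x_0)\ge\overline\theta\|R_k\|$ needs an argument. By (13) and (18), Lemma 1 applies with

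$$h(x)=\ell_k(x)^r-(\underline\theta\|R_k\|)^r,\qquad z=x^\dagger .$$

The resulting point $u$ is no farther from $x_0$ than $x^\dagger$ is, so $u\in\mathcal B\subseteq\mathcal D(F)$. Hence $x_{k+1}^\delta=u$ and $\alpha_k=\alpha$ satisfy (6) and (7).

*Termination.* Here we argue as in [9]. Any step from $x_k^\delta\in\mathcal B$ with $k<k_*(\delta)$ satisfies

$$\ell_k(x_{k+1}^\delta)\le\overline\theta\|R_k\|,\qquad\|x_{k+1}^\delta-x_0\|\le d . \tag{19}$$

This is obvious if the method resets to $x_0$. Otherwise, every $z\in S$ has $\ell_k(z)<\ell_k(x_{k+1}^\delta)$ by (13), (18) and (7), so minimality in (6) forces $\|x_{k+1}^\delta-x_0\|\le\|z-x_0\|$. By induction, all iterates lie in $\mathcal B$. From (11) and (19) we get

$$\|R_{k+1}\|\le\overline\theta\|R_k\|+c_{tc}\big(\|R_k\|+\|R_{k+1}\|\big).$$

Each step thus multiplies the residual norm by at most $(\overline\theta+c_{tc})/(1-c_{tc})<1$. Hence $k_*(\delta)<\infty$ for $\delta>0$.

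*Convergence in (ii).* The points $u_n=x_{k_*(\delta_n)}^{\delta_n}$ satisfy $\|u_n-x_0\|\le d$, and $F(u_n)\to y$ by (2) and (3). Both choices of $\Phi$ are homeomorphisms onto a uniformly convex Banach space, and $\|\Phi(x)\|$ is a positive power of $\|x-x_0\|$. So $(\Phi(u_n))$ is bounded and has a weakly convergent subsequence.

Consider any such subsequence, and write its limit as $\Phi(\bar x)$. By (W), $\bar x$ solves (1). Weak lower semicontinuity of the norm gives $\|\bar x-x_0\|\le d$. Hence $\bar x\in S$ and $\|\bar x-x_0\|=d$. It follows that $\|\Phi(u_n)\|\le\|\Phi(\bar x)\|$, so (F2) yields $u_n\to\bar x$ along the subsequence. If the nearest point is unique, every subsequence of $(u_n)$ has a further subsequence converging to it, and so the whole sequence converges.

*Convergence in (i).* Under (C), the sets $\mathcal B$ and $S=\mathcal B\cap(x^\dagger+\mathcal N(F'(x^\dagger)))$ are closed and convex. The nearest point of $S$ therefore exists and is unique. By (14), $F'(x^\dagger)(u_n-x^\dagger)\to0$, so every weak cluster point of $(u_n)$ lies in $S$. This is all that (W) was used for, and the argument for (ii) applies with $\Phi(x)=x-x_0$. □

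**Remark 1.** Termination and convergence depend on the step only through (19). If $\mathcal D(F)$ is weakly closed but not convex, one may define $x_{k+1}^\delta$ as a point of $\{x\in\mathcal D(F):\ell_k(x)\le\overline\theta\|R_k\|\}$ nearest to $x_0$. This set is weakly closed and contains $S$, so such a point exists and satisfies (19). Under (18) and (W), the conclusions of (ii) hold for this modified method.

## 5 Examples

The following examples show that the two corrections described in the introduction are needed.

**Example 1 (existence of the IRGNM step).** Let $X=Y=\mathbb R$, $\mathcal D(F)=(-\infty,0]\cup[1,\infty)$ and $F(x)=x$. Take $x_0=0$, $y=y^\delta=1$, $\rho\ge1$ and $C_{dp}\delta<1$. The domain is weakly closed, (W) holds, and (11) holds for every $c_{tc}>0$. So all hypotheses of [9, Theorem 3] can be met.

For every $\alpha>0$, the minimizers of $|x-1|^r+\alpha|x|^p$ on $\mathcal D(F)$ lie in $\{0,1\}$. At these points $\ell_0$ equals $\|R_0\|$ or $0$, so (7) cannot be satisfied.

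The parameter identification problems in [9] are not affected. The domains used there for the IRGNM, given by its equations (38) and (45), are closed and convex.

**Example 2 (adjoints are needed in (17)).** Theorems 1 and 2 of [9] assert convergence to $x^\dagger$ under an inclusion of the ranges of $F'(x)$ rather than of $F'(x)^*$. Let $X$ be the Euclidean plane, $Y=\mathbb R$, $p=r=2$, and $F(s,t)=t/s$ for $s>0$. Take $y=0$, $x^\dagger=(1,0)$ and $x_0=(1,\varepsilon)$ with small $\varepsilon>0$, so that $x^\dagger$ is the solution nearest to $x_0$. For $x=(s,t)$ and $z=(\sigma,\tau)$,

$$F'(x)(z-x)=\frac{\sigma}{s}\big(F(z)-F(x)\big).$$

Thus (11) holds near $x^\dagger$ with arbitrarily small $c_{tc}$, and every $F'(x)$ has range $\mathbb R$. Since $F'(x)x=0$, each Landweber step is orthogonal to the current iterate. Hence $\|x_k\|\ge\|x_0\|>1$ for all $k$, and the limit is not $x^\dagger$.

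**Example 3 (the Bregman distance is needed in Theorem 1).** Let $X=\mathbb R^2$ with the $\ell^4$ norm and $p=4$, so that $J_p(s,t)=(s^3,t^3)$. Take $Y=\mathbb R$, $F(s,t)=s+t$, $y=3$, $x_0=(1,0)$ and $\rho$ large. Condition (17) holds trivially, and the iteration (4) preserves the relation $s^3-t^3=1$. The $x_0$-minimum-norm solution $(2,1)$ violates this relation, so it is not the limit.

## Conclusions

Under the tangential cone condition and the further hypotheses of Theorems 1–3, each of the two methods can be analysed with one elementary device. For the Landweber method it is the bound (16), which turns summability of the $a_k$ directly into the Cauchy property. For the IRGNM under (C), it is the fact that the projection of $x_0$ onto a sublevel set of the linearized residual is an admissible step.
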